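# On the Price of Universality of Jordan Centers for Locating Infection Sources in Regular Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Jordan center of a set of infected nodes is called a universal source estimator because it is the origin of a most likely infection path under the SI, SIR, SIRI and SIS models. We ask how much accuracy this universality costs, by comparing the Jordan center with the best estimator that knows the model, its parameters and the elapsed time. The network is an unlabeled regular tree of degree $b+1$, the infection probability is $p$, and the elapsed time tends to infinity. If $bp>1$, then under all four models, and for all recovery and relapse probabilities, the Jordan center loses only a bounded number of hops, uniformly over all confidence levels. The optimal probability of missing the source by $r$ hops has a Gaussian tail with an explicit exponent under SI and SIRI, and an exponential tail under SIR and SIS. The condition $bp>1$ is sharp: under SI the loss is unbounded whenever $bp\le 1$. For the SI model we also determine the optimal exponent for every $p$, attain it without knowing $p$, and show that the rumor center attains exactly half of it.

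## I. Introduction

Suppose that a rumor or a disease starts at one node of a network, and that we later see which nodes are infected. Shah and Zaman [2] initiated the study of how to locate the source from such a snapshot. For the continuous-time Susceptible-Infected (SI) model on a regular tree, they showed that the maximum likelihood estimator is the rumor center, which on a tree is the distance center. For the discrete-time Susceptible-Infected-Recovered (SIR) model, Zhu and Ying [3] showed that a most likely infection path starts at a Jordan center. Luo, Tay and Leng [1], building on [3], [4], obtained this conclusion for the SI, SIR, SIRI (recovery with relapse) and SIS (recovery without immunity) models, under conditions on the parameters. Since the Jordan center uses no knowledge of the model, they called it universal.

The most likely path criterion does not measure how far an estimate is from the source. In information theory, a decoder is called universal if it performs essentially as well as one designed for the true channel [5]. We ask whether the Jordan center is universal in this sense. *How many hops of accuracy can be gained by knowing the spreading model, its parameters and the elapsed time?*

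The closest earlier results are upper bounds on the error. On a tree of degree $b+1$ with infection probability $p>1/b$, the Jordan center is within a constant distance of the source with high probability under SIR [3]. Under the same condition, it eventually stops moving in the discrete SI and independent cascade models [6]. For the independent cascade model, which is SIR with immediate recovery, [7] gives a maximum likelihood estimator and bounds its probability of an error of $r$ hops by $e^{-\Omega(r)}$. More is known for continuous-time SI and uniform attachment. The error distance of the rumor center is studied in [8], and the sizes of confidence sets in [9]–[11]. We are not aware of a result comparing one estimator with the best possible one across the four models.

Our contributions are as follows.

(i) If $bp>1$, then under each of the four models the confidence radius of the Jordan center exceeds the optimal one by at most a constant that does not depend on the confidence level (Theorem 1). The restrictions that [1] places on the recovery and relapse probabilities are not needed.

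(ii) In this regime we find the optimal probability of an error of at least $r$ hops. It is $\rho^{r^2+O(r)}$ under SI and SIRI and $\Theta(\gamma^r)$ under SIR, with explicit $\rho$ and $\gamma$. Under SIS it equals a Green function of the process, up to constant factors.

(iii) If $bp\le1$, then (i) fails under SI (Theorem 2). For $bp<1$, the Jordan center needs a radius of order at least $\log(1/\varepsilon)$ to reach error probability $\varepsilon$, while order $\sqrt{\log(1/\varepsilon)}$ is achievable.

(iv) Under SI, for every $p$, the distance center needs asymptotically $\sqrt2$ times the optimal radius (Theorem 3). At high confidence it is therefore worse than the Jordan center for $bp>1$, in line with the simulations in [1], and better for $bp<1$.

Section II sets up the problem. Section III treats the four models when $bp>1$, Section IV treats the SI model for all $p$, and Section V concludes. The longer proofs are in the appendices.

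## II. Problem Formulation

### A. Infection Spreading Model

Let $G$ be the infinite tree in which every node has degree $b+1$, where $b\ge2$, and let $d$ be the graph distance. At time 0 only the source $s$ is infected. In each time slot, the nodes update independently given the current state.

An uninfected node that has an infected neighbor and is not in the recovered state is *susceptible*. It becomes infected with probability $p\in(0,1)$. An infected node stays infected with probability $p_{\rm i}$. We use the homogeneous versions of the models in [1].

1. *SI model:* $p_{\rm i}=1$.
2. *SIR model:* $p_{\rm i}\in[0,1)$. A node that ceases to be infected is recovered forever.
3. *SIRI model:* as in SIR, except that in each slot a recovered node relapses with probability $p_{\rm r}\in(0,1]$, regardless of its neighbors.
4. *SIS model:* $p_{\rm i}\in[0,1)$. There is no recovered state, so nodes can be reinfected by their neighbors.

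We observe the set $V_t$ of nodes that are infected at time $t$.

### B. Near-Optimal Source Estimators

An *estimator* $\hat s$ assigns a possibly random node $\hat s(A,t)$ to each finite non-empty node set $A$ and time $t$. As in [9]–[11], node labels carry no information. That is, we require $\hat s(\varphi A,t)$ to have the law of $\varphi(\hat s(A,t))$ for every automorphism $\varphi$ of $G$. This takes the place of a uniform prior on the source.

For integers $r\ge1$, let
$$
e_r(\hat s)=\limsup_{t\to\infty}\mathbb P\big(V_t\neq\emptyset,\ d(\hat s(V_t,t),s)\ge r\big),\qquad e_r^*=\inf_{\hat s}e_r(\hat s).
$$
The estimators in the infimum may depend on the model, its parameters, $t$ and $r$.

**Definition 1 (Near-optimality).** An estimator $\hat s$ is *near-optimal* for a given model and parameters if there is a constant $K$ such that $e_{r+K}(\hat s)\le e_r^*$ for all $r\geq 1$.

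The *confidence radius* of $\hat s$ at level $\varepsilon$ is the least $r$ with $e_r(\hat s)\le\varepsilon$. For every $\varepsilon$, the radius of a near-optimal estimator exceeds that of any other estimator by at most $K$.

### C. Notations and Definitions

We root $G$ at $s$. The letters $c$ and $C$ denote positive constants that depend only on $b$, the model and its parameters, and may change from line to line.

| Notation | Meaning |
|---|---|
| depth of $u$ | $d(s,u)$ |
| $\mathrm{pa}(u)$ | the parent of $u$ |
| $T_u$ | the subtree formed by $u$ and its descendants |
| $\tau_u$ | the first time at which $u$ is infected |
| bush $B_i$ of a path $s=v_0,\dots,v_n$ | the component of $v_i$ once the edges of the path are deleted |
| side children of $v_i$ | the neighbors of $v_i$ in $B_i$ |

**Definition 2 (Centers).** A *Jordan center* of $A$ minimizes $\max_{x\in A}d(v,x)$ over all nodes $v$. A *distance center* minimizes $\sum_{x\in A}d(v,x)$. The corresponding estimators, with ties broken uniformly, are denoted by $\mathrm{JC}$ and $\mathrm{DC}$.

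For $u\ne s$, let $\mathrm{in}(u)$ and $\mathrm{out}(u)$ be the largest distances from $u$ to $V_t\cap T_u$ and to $V_t\setminus T_u$, respectively, with $\max\emptyset=-\infty$.

**Lemma 1.** *Suppose that $V_t\ne\emptyset$.*

*(a) If $\mathrm{in}(u)\ge \mathrm{out}(u)$, then every Jordan center lies in $T_u$.*

*(b) If some Jordan center lies in $T_u$, then $\mathrm{out}(u)\le \mathrm{in}(u)+1$. In particular, $V_t\cap T_u\neq\emptyset$.*

*Proof.* In (a), all of $V_t$ is within distance $\mathrm{in}(u)$ of $u$, whereas any node outside $T_u$ is farther than this from some infected node. For (b), suppose that $\mathrm{out}(u)>\mathrm{in}(u)+1$. Then all of $V_t$ is within distance $\mathrm{out}(u)-1$ of $\mathrm{pa}(u)$, whereas any node of $T_u$ is at distance at least $\mathrm{out}(u)$ from some infected node. ∎

## III. Source Estimation When $bp>1$

For each model, we bound the error of all estimators from below and that of the Jordan center from above. The lower bounds let the infection begin along a long path, an idea used in [9].

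### A. The SI and SIRI Models

For the SIRI model and $m\ge1$, let
$$
Q_m=\begin{pmatrix}(1-p)^m p_{\rm i}&(1-p)^m(1-p_{\rm i})\\ p_{\rm r}&1-p_{\rm r}\end{pmatrix}.
$$
For the SI model, let $Q_m$ be the $1\times1$ matrix $(1-p)^m$. This matrix describes one slot in the life of a node that fails to infect $m$ given children. Let $\rho_m$ be its Perron eigenvalue, and put $\rho=\rho_{b-1}$. In particular, $\rho=(1-p)^{b-1}$ under SI.

**Proposition 1.** *Consider the SI or SIRI model.*

*(a) For every $p$, we have $e_r^*\ge c^r\rho^{r^2}$.*

*(b) If $bp>1$, then $e_r(\mathrm{JC})\le C^r\rho^{r^2}$.*

The proof is in Appendix A. To move the Jordan center by $r$ hops, the bush $j$ hops behind it must be delayed by $2j-1$ slots, and these delays sum to $r^2$. Essentially the same delays make the source indistinguishable from a node $2r$ hops away.

### B. The SIR and SIS Models

Under SIR, the nodes that are ever infected form a Galton–Watson tree [12]. The offspring generating function of a node other than $s$ is
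$$
f(z)=\sum_{n\ge1}(1-p_{\rm i})p_{\rm i}^{\,n-1}\big[(1-p)^n+(1-(1-p)^n)z\big]^b .
$$
If $bp>1$, then $f'(1)>1$. Hence $f$ has a unique fixed point $q\in(0,1)$, and $\gamma=f'(q)$ lies in $(0,1)$.

**Proposition 2.** *Under the SIR model with $bp>1$,*
$$c\gamma^r\le e_r^*\le e_r(\mathrm{JC})\le C\gamma^r.$$

Under SIS, different branches reinfect each other, and this branching structure is lost. We compare both error probabilities with the Green function
$$
g(r)=\sum_{n\ge0}\mathbb P(V_n\text{ is a single node at depth }r).
$$

**Proposition 3.** *Under the SIS model with $bp>1$,*
$$
c\sum_{l\ge r}g(l)\le e_r^*\le e_r(\mathrm{JC})\le Cg(r).
$$
*Moreover, $\lim_{r\to\infty} g(r)^{1/r}$ exists and is positive.*

These propositions are proved in Appendices B and C. When an SIS infection shrinks to one distant node, it forgets its source. Proposition 3 says that, up to a constant factor, the Jordan center errs no more often than this happens.

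### C. Universality

**Theorem 1.** *If $bp>1$, the Jordan center is near-optimal for the SI, SIR, SIRI and SIS models, for all values of $p_{\rm i}$ and $p_{\rm r}$.*

*Proof.* Under SI and SIRI, take $K$ so large that $C\rho^{2K}\le c$ and $C\rho^K\le1$. Then $C^{r+K}\rho^{(r+K)^2}\le c^r\rho^{r^2}$, and Proposition 1 applies. Under SIR, take $K$ with $C\gamma^K\le c$ in Proposition 2.

Under SIS, let $S(r)=\sum_{l\ge r}g(l)$. Proposition 3 gives $cS(r)\le C(S(r)-S(r+1))$, so $S(r+1)\le(1-c/C)S(r)$. Hence, for a large enough $K$ and all $r$,
$$e_{r+K}(\mathrm{JC})\le CS(r+K)\le cS(r)\le e_r^*.\qquad∎$$

This proof also shows that the limit in Proposition 3 is less than 1.

## IV. Source Estimation for SI Spreading With Arbitrary $p$

In this section we consider the SI model with any $p\in(0,1)$.

### A. Estimators Attaining the Optimal Exponent

We build estimators from pairwise tests, in the manner of Le Cam and Birgé [13]. Suppose that a label-invariant rule decides when one infected node *beats* another, and that no two nodes beat each other. Given $r$, let
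$$
U_r=\{v\in V_t:\ v\text{ beats every }w\in V_t\text{ with }d(v,w)\ge2r-1\}.
$$
The estimator returns a Jordan center of $U_r$, or of $V_t$ if $U_r$ is empty. We consider two rules.

- *Likelihood rule:* $v$ beats $w$ if the snapshot is strictly more likely with source $v$ than with source $w$.
- *Product rule:* let $v=v_0,\dots,v_D=w$ be the path from $v$ to $w$, and let $N_i$ be the number of infected nodes in its $i$th bush. Then $v$ beats $w$ if $\prod_{0\le i<D/2}N_i>\prod_{0\le i<D/2}N_{D-i}$.

The product rule uses neither $p$ nor $t$.

**Proposition 4.** *The likelihood rule gives $e_r\le C^r\rho^{r^2}$. The product rule gives $e_r\le\rho^{r^2}e^{O(r\log r)}$ as $r\to\infty$.*

The proof is in Appendix D.

### B. The Jordan Center When $bp\le1$

When $bp\le1$, no branch keeps advancing by one hop per slot. A branch can then gain a large lead by chance and pull the Jordan center with it. We prove the following in Appendix E.

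**Proposition 5.**

*(a) If $bp<1$, then $e_r(\mathrm{JC})\ge c^r$.*

*(b) If $bp\le1$, then for every integer $y\ge1$ there is $c_y>0$ such that $e_r(\mathrm{JC})\ge c_y\,c^r\rho^{(r-y)^2}$ for all $r\ge y$. Here $c$ does not depend on $y$.*

**Theorem 2.** *Under the SI model, $e_r^*=(1-p)^{(b-1)r^2+O(r)}$ for every $p$. The Jordan center is near-optimal if and only if $bp>1$.*

*Proof.* The first claim follows from Propositions 1(a) and 4. The case $bp>1$ is covered by Theorem 1. If $bp\le1$, fix $K$. For large $r$, Propositions 4 and 5(b) give
$$
\frac{e_{r+K}(\mathrm{JC})}{e_r^*}\ge c_y\,c^K\rho^{(y-K)^2}\Big(\frac{c}{C}\,\rho^{-2(y-K)}\Big)^r .
$$
If $y$ is large enough, the right side tends to infinity with $r$. ∎

### C. The Distance Center

**Theorem 3.** *Under the SI model, for every $p$,*
$$e_r(\mathrm{DC})=(1-p)^{(b-1)r^2/2+O(r\log r)}\qquad\text{as } r\to\infty.$$

The proof is in Appendix F. Write $R=\sqrt{\log(1/\varepsilon)/\log(1/\rho)}$. As $\varepsilon\to0$, our results give the following confidence radii under SI.

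| | $bp>1$ | $bp=1$ | $bp<1$ |
|---|---|---|---|
| Optimal | $R+O(1)$ | $R+O(1)$ | $R+O(1)$ |
| Jordan center | $R+O(1)$ | $R+\omega(1)$ | $\Omega(R^2)$ |
| Distance center | $\sim\sqrt2R$ | $\sim\sqrt2R$ | $\sim\sqrt2R$ |

## V. Conclusion

On a regular tree, the Jordan center is near-optimal for all four spreading models if and only if $bp>1$. In that regime, knowing the model, its parameters and the elapsed time is worth only a bounded number of hops.

Our results concern homogeneous parameters and large elapsed times, and the constant $K$ depends on the parameters. The bounds in Proposition 5 are proved along subsequences of times, which is all that the definition of $e_r$ requires. For $bp\le1$, we have not determined $e_r^*$ under the three models with recovery.

## Appendix A: Proof of Proposition 1

### A. Lags

We construct the SI, SIR and SIRI processes as follows. Give each node $v$ an independent Markov chain on the infected and recovered states, started in the infected state. Its value at step $k$ is the state of $v$ at time $\tau_v+k$. Give each node $x\neq s$ independent coins numbered $0,1,\dots$, each with success probability $p$.

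The *lag* $X_x$ is the least $k\geq 0$ such that the chain of $\mathrm{pa}(x)$ is infected at step $k$ and coin $k$ of $x$ succeeds. It is $\infty$ if there is no such $k$. Then
$$\tau_x=\tau_{\mathrm{pa}(x)}+1+X_x.$$
Families of siblings have independent lags, and under SI all lags are independent. The event $\{X_x=0\}$ depends only on coin 0 of $x$.

For $x\ne s$, let $L_x$ be the minimum of $\sum_{j\ge1}X_{x_j}$ over infinite descending paths $x,x_1,x_2,\dots$. Put $F(k)=\mathbb P(L_x\ge k)$. The number of children with lag zero is $\mathrm{Bin}(b,p)$, so $F(1)<1$ when $bp>1$.

For a node with children $x_1,\dots,x_b$, define
$$
X=X_{x_b},\qquad Y=\min_{j<b}\,(X_{x_j}+L_{x_j}).
$$

**Lemma A.1.** *Under SI, SIR and SIRI,*
$$
e_r(\mathrm{JC})\le (b+1)b^{r-1}\prod_{j=1}^r\mathbb P(X<\infty,\ Y\ge2j-1).
$$

*Proof.* By the reverse Fatou lemma and a union bound, it suffices to fix $u$ at depth $r$ and bound the probability that $T_u$ contains a Jordan center for infinitely many $t$. By Lemma 1(b), this event requires $\tau_u<\infty$.

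Let $s=v_0,\dots,v_r=u$ be the path to $u$. For $i<r$, let $Y_i$ be the minimum of $X_x+L_x$ over $b-1$ fixed side children $x$ of $v_i$. If $Y_i<\infty$, the lags on a minimizing path eventually vanish. So for all large $t$, the node of that path at distance $t-\tau_{v_i}-Y_i$ from $v_i$ is first infected at time $t$. Therefore
$$
\mathrm{out}(u)\ge t-\tau_{v_i}-Y_i+(r-i),\qquad \mathrm{in}(u)\le t-\tau_u\le t-\tau_{v_i}-(r-i).
$$
Lemma 1(b) now forces $Y_i\ge2(r-i)-1$. The pairs $(X_{v_{i+1}},Y_i)$ are independent copies of $(X,Y)$, which proves the claim. ∎

In the rest of this appendix the model is SI or SIRI. The probability that $m$ given siblings all have lag at least $k$ is the first row sum of $Q_m^k$. If we also require their parent to be infected at step $k$, the probability is $(Q_m^k)_{11}$.

The matrix $Q_m$ is irreducible, and is similar to a symmetric matrix through a positive diagonal matrix. The Perron–Frobenius and spectral theorems thus give
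$$
0<\rho_b<\rho\le\rho_1<1,\qquad \text{row sums of }Q_m^k\le C\rho_m^k,\qquad (Q_m^{2k})_{11}\ge c\rho_m^{2k}. \tag{1}
$$

### B. Proof of Claim (a)

Fix a path $s=v_0,\dots,v_{2r}$. Let $E$ be the event that

- $X_{v_1}=\dots=X_{v_{2r}}=0$, and
- for each $i<r$, all side children of $v_i$ have lag at least $2(r-i)$, and the chain of $v_i$ is infected at step $2(r-i)$.

By (1),
$$
\mathbb P(E)=p^{2r}(Q_b^{2r})_{11}\prod_{j=1}^{r-1}(Q_{b-1}^{2j})_{11}\ge c^r\rho^{r^2}.
$$

Given $E$, the bushes evolve independently. For $i<r$, the bushes $B_i$ and $B_{2r-i}$ are in the same state at time $2r-i$: the root is infected, and no other node has ever been infected. Hence, for $t\ge2r$, the conditional law of $V_t$ is invariant under an automorphism that reverses the path.

Every node is at distance at least $r$ from $v_0$ or from $v_{2r}$. By symmetry, any estimator therefore satisfies
$$
\mathbb P(V_t\ne\emptyset,\ d(\hat s,s)\ge r\mid E)\ge\tfrac12\,\mathbb P(V_t\ne\emptyset\mid E).
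$$
The last probability is at least the average of $\mathbb P(v_r\in V_t\mid E)$ and $\mathbb P(v_{r+1}\in V_t\mid E)$. These are the probabilities that a node's chain is infected at two consecutive steps. Their average converges to the stationary probability of the infected state, even if the chain is periodic. That probability is positive, which proves (a).

### C. Proof of Claim (b)

Let $a_*=\limsup_k F(k)^{1/k}$. We first show that $a_*<1$. Fix a descending path $x=w_0,w_1,\dots$. Independently, and with a fixed positive probability, each $w_i$ starts an infinite zero-lag path through a child other than $w_{i+1}$. If this happens for some $i<n$, then $L_x\le X_{w_1}+\dots+X_{w_n}$. These summands are i.i.d. with exponential tails by (1). Taking $n=\lfloor\delta k\rfloor$ with $\delta$ small, a Chernoff bound gives $a_*<1$.

We next show that $a_*\le\rho_b$. By (1), the two smallest lags among $b$ siblings equal $j$ and $j+l$ with probability at most $C\rho_b^{\,j}\rho^{\,l}$. In that case, $L_x\ge k$ requires the $L$-values of these two children to be at least $k-j$ and $k-j-l$. These values are independent of each other and of the children's lags. For any $a\in(a_*,1)$ we obtain
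$$
F(k)\le C\sum_{j,l\ge0}\rho_b^{\,j}\rho^{\,l}a^{(k-j)_++(k-j-l)_+}\le C(k+1)^2\max\{\rho_b,\ a\max(a,\rho)\}^k,
$$
where $C$ may depend on $a$. Letting $a\downarrow a_*$ gives $a_*\le\max\{\rho_b,\ a_*\max(a_*,\rho)\}$. Since $\max(a_*,\rho)<1$, this forces $a_*\le\rho_b<\rho$.

Finally, condition on the smallest of the $b-1$ lags in the definition of $Y$. Since $\sum_n\rho^{-n}F(n)<\infty$,
$$
\mathbb P(Y\ge k)\le C\rho^k+C\sum_{j<k}\rho^jF(k-j)\le C\rho^k .
$$
Lemma A.1 and $\sum_{j=1}^r(2j-1)=r^2$ complete the proof. ∎

## Appendix B: Proof of Proposition 2

### A. Upper Bound

We have $L_x=\infty$ exactly when $L_y=\infty$ for every child $y$ of $x$ with finite lag. Hence $\lim_kF(k)$ is a fixed point of $f$. It is less than 1, so it equals $q$.

Under SIR, a finite lag of at least $m$ requires the first $m$ coins to fail. Thus $\mathbb P(m\le X<\infty)\le(1-p)^m$. If all finite lags of the children of $x$ are less than $m$ and $L_x\ge k$, then $L_y\ge k-m$ for each child $y$ with finite lag. Therefore
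$$
F(k)\le f(F(k-m))+b(1-p)^m.
$$
Choose $k_0$ with $\gamma_0=f'(F(k_0))<1$. For $k-m\ge k_0$, convexity gives
$$F(k)-q\le\gamma_0\big(F(k-m)-q\big)+b(1-p)^m.$$
Iterating $m$ times, we get $F(k_0+m^2)-q\le\gamma_0^m+C(1-p)^m$. As $F$ is non-increasing, $\mathbb P(k\le L_x<\infty)=F(k)-q$ is summable in $k$. So is
$$
\mathbb P(k\le Y<\infty)\le b\,\mathbb P(k/2\le X<\infty)+b\,\mathbb P(k/2\le L_x<\infty).
$$

Let $\nu$ be the number of children with finite lag. By exchangeability of the children,
$$b\,\mathbb P(X<\infty,\ Y=\infty)=\mathbb E[\nu q^{\nu-1}]=\gamma.$$
Lemma A.1 now gives
$$
e_r(\mathrm{JC})\le\frac{b+1}{b}\prod_{j=1}^r\big(\gamma+b\,\mathbb P(2j-1\le Y<\infty)\big)\le C\gamma^r .
$$

### B. Lower Bound

Let $f_0$ be the offspring generating function of $s$. With probability $f_0'(q)\gamma^r(1-q)$, exactly one node $u$ at depth $r+1$ has infinitely many descendants that are ever infected. On this event, only finitely many nodes outside $T_u$ are ever infected, and they all recover. Hence $\emptyset\ne V_t\subset T_u$ for all large $t$.

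Fix a non-empty snapshot contained in $T_u$. The automorphisms that fix $T_u$ pointwise permute the other $b$ components of $G\setminus\{\mathrm{pa}(u)\}$ transitively. So any estimator falls in the component containing $s$ with probability at most $1/b$. Otherwise its error is at least $d(\mathrm{pa}(u),s)=r$. By Fatou's lemma, $e_r^*\ge c\gamma^r$. ∎

## Appendix C: Proof of Proposition 3

Let $\mathcal F_n$ be the history of the SIS process up to time $n$.

### A. Fresh Nodes

Call $x$ *fresh* at time $n$ if $\mathrm{pa}(x)\in V_n$ and $T_x\cap V_n=\emptyset$. Let $Z_n$ be the number of fresh nodes. Their subtrees are disjoint. Counting such vacant subtrees is a standard device for the contact process on trees [14].

The nodes of $V_n$ have at least $b|V_n|$ children. To each such child $x$ that is not fresh, assign a node of least depth in $T_x\cap V_n$. This map is injective, because $\mathrm{pa}(x)$ is the nearest infected strict ancestor of the assigned node. Hence
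$$
Z_n\ge(b-1)|V_n|\ge|V_n|. \tag{2}
$$

A fresh node $x$ at time $n$ *escapes* if there is a descending path $x=x_1,x_2,\dots$ with $x_j\in V_{n+j}$ for all $j$. After time $n$, a node $y\in T_x$ cannot be infected before time $n+1+d(x,y)$, and at that time it can be infected only by its parent. So escape is the survival of a percolation cluster with parameter $p$ in $T_x$.

It follows that, given $\mathcal F_n$, fresh nodes escape independently with a probability $\theta\in(0,1)$. Here $1-\theta$ is the smallest fixed point of $z\mapsto1-p+pz^b$ in $[0,1]$. Let $E_n$ be the number of fresh nodes at time $n$ that escape. Each of them has a fresh child at time $n+1$ that escapes, so $E_n$ is non-decreasing.

Fix $z\in(1-\theta,1)$, and let $\eta=(1-p+pz^b)/z$, which is less than 1 by strict convexity. A fresh node that becomes infected has $b$ fresh children. Thus
$$
\mathbb E[z^{Z_{n+1}}\mid\mathcal F_n]\le\eta^{Z_n}z^{Z_n},\qquad \mathbb P(E_n\le1\mid\mathcal F_n)\le Cz^{Z_n}.
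$$
Apply the second inequality once and the first repeatedly, using (2). For all $M,j\ge1$ this gives
$$
\mathbb P\big(|V_{m+1}|,\dots,|V_{m+j-1}|>M,\ E_{m+j-1}\le1\ \big|\ \mathcal F_m\big)\le C\eta^{M(j-2)}. \tag{3}
$$

### B. Upper Bound

Let $\sigma$ be the first time at which a node at depth $r$ is infected. We claim that an error of at least $r$ hops at time $t$ implies
$$
\sigma<\infty\quad\text{and}\quad E_{\sigma-1}\le1. \tag{4}
$$
Suppose that a Jordan center lies in $T_u$, where $u$ has depth $r$. By Lemma 1(b), $t\ge\sigma$, and clearly $\mathrm{in}(u)\le t-\sigma$. Fresh nodes at time $\sigma-1$ have depth at most $r$. If two of them escape, then one of them, $x$, has $T_x\cap T_u=\emptyset$.

At time $t$, the subtree $T_x$ contains an infected node at distance $t-\sigma+1$ from $\mathrm{pa}(x)$. Since $\mathrm{pa}(x)\ne u$, we get $\mathrm{out}(u)\ge t-\sigma+2$. This contradicts Lemma 1(b), and proves the claim.

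On the event (4), let $m$ be the last time before $\sigma$ with $|V_m|\le M$. It exists because $|V_0|=1$. Let $r-j$ be the largest depth in $V_m$, so that $j\ge1$ and $\sigma\ge m+j$. Then the event in (3) occurs. A union bound over $m$ and $j$ gives
$$
e_r(\mathrm{JC})\le C\sum_{j=1}^r\eta^{M(j-2)}\sum_{m\ge0}\mathbb P\big(1\le|V_m|\le M,\ V_m\text{ has largest depth }r-j\big).
$$

Put $\delta_M=p\,[(1-p_{\rm i})(1-p)^{b+1}]^M$. Consider a non-empty state with at most $M$ infected nodes. With probability at least $\delta_M$, all of them cease to be infected, a specified child of a deepest one becomes infected, and no other node does. Each further such step from a single node has probability at least $\delta_1$.

Hence the inner sum is at most $g(r)/(\delta_M\delta_1^{j-1})$. Choosing $M$ with $\eta^M<\delta_1$ gives $e_r(\mathrm{JC})\le Cg(r)$.

### C. Lower Bound

Let $\zeta$ be the first time at which the infected set is a single node of depth at least $r$. From any single infected node, the infection dies out in the next slot with probability at least $\delta_1$. Therefore
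$$\sum_{l\ge r}g(l)\le\mathbb P(\zeta<\infty)/\delta_1.$$

Given $\zeta\le t$ and $V_\zeta=\{u\}$, the process restarts from $u$, and survives with probability at least $\theta$. The conditional law of $(V_t,\hat s)$ is invariant under all automorphisms fixing $u$. So, given also that $V_t\neq\emptyset$, the estimate lies in the component of $G\setminus\{u\}$ containing $s$ with probability at most $1/(b+1)$. Thus
$$
e_r^*\ge\frac{b\theta}{b+1}\,\mathbb P(\zeta<\infty)\ge c\sum_{l\ge r}g(l).
$$

Similarly, the process visits a single node at depth exactly $r$ with probability at least $\delta_1g(r)$. Restarting there gives $g(r+r')\ge\frac{b\delta_1}{b+1}g(r)g(r')$ for $r,r'\ge1$. Since $\delta_1^r\le g(r)\le1/\delta_1$, Fekete's lemma shows that $g(r)^{1/r}$ has a positive limit. ∎

## Appendix D: Proof of Proposition 4

### A. The Size of a Bush

Let $\lambda=1+(b-1)p$. Consider a bush whose root has $m\in\{b-1,b\}$ side children. The bush has *age* $a$ if its root was infected $a$ slots ago. Let $N$ be its number of infected nodes, and put $\xi=\log_\lambda N-a$. We need two estimates of a standard kind for branching processes.

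**Lemma D.1.** *Uniformly in $a\ge0$:*

*(a) $\mathbb P(\xi\le-x)\le C\rho^x$ for all real $x$;*

*(b) $\mathbb E\rho^{-k\xi}\le(Ck)^{Ck}$ for all $k\ge1$.*

*Proof.* The number of susceptible nodes in the bush is $W=m+(b-1)(N-1)$, and $N\le W\le bN$. As $a$ varies, $W$ is a Galton–Watson process with $m$ ancestors, offspring generating function $\psi(z)=(1-p)z+pz^b$, and mean $\lambda$. Write $\psi_k$ for the $k$th iterate of $\psi$.

Hoeffding's lemma gives $\psi(e^y)\le\exp(\lambda y+b^2y^2)$ for real $y$. Let $y_0=\pm\delta\lambda^{-a}$ and $y_{k+1}=\lambda y_k+b^2y_k^2$. Then
$$\frac{y_k}{\lambda^ky_0}=\prod_{j<k}\Big(1+\frac{b^2y_j}{\lambda}\Big).$$
If $\delta$ is a small constant, induction shows that this ratio lies in $[1/2,2]$ for $k\le a$, because $\sum_{j<k}|y_j|\le2\delta/(\lambda-1)$. Hence
$$
\psi_a(e^{\delta\lambda^{-a}})\le e^{2\delta},\qquad \psi_a(e^{-\delta\lambda^{-a}})\le e^{-\delta/2}.
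$$
The first bound gives $\mathbb E\exp(\delta\lambda^\xi)\le C$, and (b) follows.

For fixed $z<1$, the iterates $\psi_k(z)$ decrease geometrically. Since $\psi(z)=(1-p)z(1+O(z))$, it follows that $\psi_k(z)=O((1-p)^k)$. For integers $0\le k\le a$, Markov's inequality now gives
$$
\mathbb P(\xi\le-k)\le e^{\delta b}\,\mathbb E\exp(-\delta W\lambda^{k-a})\le C\,\psi_k(e^{-\delta/2})^m\le C\rho^k .
$$
For $k>a$ the probability is zero. This proves (a). ∎

### B. Reduction to Pairwise Tests

No two nodes beat each other, so $U_r$ has diameter at most $2r-2$. In a tree, its Jordan center is then within $r-1$ hops of each of its elements. An error of at least $r$ hops therefore requires $s\notin U_r$.

Fix $w$ at depth $D$, and let $\beta_D$ be the supremum over $t$ of the probability that $w\in V_t$ and $s$ does not beat $w$. Then
$$
e_r\le\sum_{D\ge2r-1}(b+1)b^{D-1}\beta_D .
$$
It suffices to show that $\beta_D\le C^D\rho^{D^2/4}$ for the likelihood rule, and $\beta_D\le(CD)^D\rho^{D^2/4}$ for the product rule.

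Let $s=v_0,\dots,v_D=w$ be the path to $w$, and write $\tau_i=\tau_{v_i}$. Given $\tau=(\tau_0,\dots,\tau_D)$ with $\tau_D\le t$, the bushes are independent and have ages $t-\tau_i$. Moreover,
$$
\sum_{0\le i<D/2}(\tau_{D-i}-\tau_i)\ge\sum_{0\le i<D/2}(D-2i)\ge D^2/4. \tag{5}
$$

### C. Likelihood Rule

Let $\mathcal B(P,P')=\sum_A\sqrt{P(A)P'(A)}$ be the Bhattacharyya coefficient, and let $P_{i,a}$ be the law of the infected part of $B_i$ at age $a$. We claim that
$$
\mathcal B(P_{i,a},P_{i,a+k})\le C\rho^{k/2}\qquad(a,k\ge0). \tag{6}
$$
Group the outcomes according to $j=\max(0,\lceil\log_\lambda N-a\rceil)$. By the Cauchy–Schwarz inequality, grouping can only increase $\mathcal B$. By Lemma D.1, group $j$ has probability at most $C\rho^{3j}$ at age $a$, and at most $C\rho^{k-j}$ at age $a+k$. Summing the geometric means over $j\ge0$ gives (6).

Let $P^s$ and $P^w$ be the laws of $V_t$ with sources $s$ and $w$. Then $\beta_D\le\sup_t\mathcal B(P^s,P^w)$, and only snapshots containing the whole path contribute to this coefficient.

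On such snapshots, $P^s$ is a mixture of the product laws $\prod_iP_{i,t-\tau_i}$, with weights $\pi(\tau)=\prod_{i<D}p(1-p)^{\tau_{i+1}-\tau_i-1}$. The law $P^w$ is a similar mixture, over times $\tau'_0>\dots>\tau'_D=0$ with weights $\pi'(\tau')$. By subadditivity of the square root and (6),
$$
\mathcal B(P^s,P^w)\le\sum_{\tau,\tau'}\sqrt{\pi(\tau)\pi'(\tau')}\ \prod_{i=0}^DC\rho^{|\tau_i-\tau_i'|/2}.
$$
By (5) and its counterpart for $\tau'$,
$$
\sum_{i=0}^D|\tau_i-\tau'_i|\ge\sum_{0\le i<D/2}\big[(\tau_{D-i}-\tau_i)+(\tau'_i-\tau'_{D-i})\big]\ge D^2/2 .
$$
Since $\sum_\tau\sqrt{\pi(\tau)}\le C^D$, and likewise for $\pi'$, we obtain $\beta_D\le C^D\rho^{D^2/4}$.

### D. Product Rule

Given $\tau$, write $\log_\lambda N_i=t-\tau_i+\xi_i$, where the $\xi_i$ are independent. If $s$ does not beat $w$, then (5) gives $\sum_{0\le i<D/2}(\xi_{D-i}-\xi_i)\ge D^2/4$.

Let $\alpha=1-1/D$. Lemma D.1 gives $\mathbb E\rho^{-\alpha\xi_i}\le C$ and $\mathbb E\rho^{\alpha\xi_i}\le C\sum_{k\ge0}\rho^{k/D}\le CD$. By Markov's inequality,
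$$
\beta_D\le(CD)^{\lceil D/2\rceil}\rho^{\alpha D^2/4}\le(CD)^D\rho^{D^2/4}.\qquad∎
$$

## Appendix E: Proof of Proposition 5

For $x\ne s$, let $H(a)$ be the height of the infected part of $T_x$ at time $\tau_x+a$. Let
$$
\mu(a)=\max\{h:\mathbb P(H(a)\ge h)\ge1/2\},\qquad \ell(a)=a-\mu(a).
$$
Since $H(a+1)-H(a)\in\{0,1\}$, both $\mu$ and $\ell$ are non-decreasing. Also $\mu(a)\to\infty$. Any bush of age at most $a$ has height at most $\mu(a)$ with probability at least $1/2$. We distinguish two cases.

*Case 1: $\limsup_a\ell(a)/a>\delta$ for some $\delta\in(0,1)$.*

This case holds if $bp<1$. Indeed, $\mathbb P(H(a)\ge h)\le\binom ah(bp)^h$, which tends to zero for $h=\lceil(1-2\delta)a\rceil$ if $\delta$ is small.

Let $n=\lceil2r/\delta\rceil$. For infinitely many $t$ we have $\ell(t)-\ell(t-n)\ge\delta n\ge2r$, that is,
$$\mu(t-n)+n\ge\mu(t)+2r.$$
For such a $t$, fix a path $s=v_0,\dots,v_n$. With probability at least $p^n2^{-r-1}$, all of the following hold at time $t$:

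- all lags on the path are zero;
- the infected part of $T_{v_n}$ has height at least $\mu(t-n)$;
- the bushes $B_0,\dots,B_{r-1}$ have height at most $\mu(t)$.

Then $\mathrm{in}(v_r)\ge n-r+\mu(t-n)\ge r+\mu(t)\ge\mathrm{out}(v_r)$. By Lemma 1(a), $e_r(\mathrm{JC})\ge c^r$. This proves (a), and also proves (b) in Case 1.

*Case 2: $\ell(a)/a\to0$.*

We first show that, for each $y$, there is $c_y>0$ such that
$$
\mathbb P(H(a)\ge\mu(a)+2y)\ge c_y\quad\text{for all large }a. \tag{7}
$$
Let $\alpha>0$. Since $bp\le1$, the zero-lag branching process dies out, so we can choose $k$ with $\mathbb P(H(k)=k)\le\alpha/2$.

Suppose that $h\ge k$ and $\mathbb P(H(a)\ge h)\ge\alpha$. If $H(k)<k$ and $H(a)\ge h$, then some node $k$ levels below $x$ is infected at least $k+1$ slots after $x$, and its subtree reaches height $h-k$. Hence
$$\alpha/2\le b^k\,\mathbb P(H(a-k-1)\ge h-k).$$
Forcing zero lags along a fixed path of length $k+1$ now gives
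$$
\mathbb P(H(a)\ge h+1)\ge p^{k+1}\,\mathbb P(H(a-k-1)\ge h-k)\ge\frac{\alpha p^{k+1}}{2b^k}.
$$
This bound does not depend on $a$ or $h$. Applying it $2y$ times, starting from $h=\mu(a)$ and $\alpha=1/2$, proves (7).

Now let $r\ge y$. Since $\ell$ is integer-valued, non-decreasing and $o(a)$, it is constant on $[a-r,a+r]$ for infinitely many $a$. For such a large $a$, let $t=a+r$, fix a path $s=v_0,\dots,v_r$, and put $k_j=2(j-y)_+$.

Require that all lags on the path be zero, and that all side children of $v_{r-j}$ have lag at least $k_j$, for $1\le j\le r$. This has probability at least
$$
p^r(1-p)^{2r}\rho^{(r-y)(r-y+1)}\ge c^r\rho^{(r-y)^2},
$$
where $c$ does not depend on $y$.

Given this event, the bushes at time $t$ are independent. The bush $B_r=T_{v_r}$ has age $a$, and $B_{r-j}$ has the law of a bush of age $a+j-k_j$, where $|j-k_j|\le r$. With probability at least $c_y2^{-r}$, the height of $B_r$ is at least $\mu(a)+2y$, and that of each $B_{r-j}$ is at most $\mu(a+j-k_j)=\mu(a)+j-k_j$. In that case,
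$$
\mathrm{out}(v_r)\le\mu(a)+\max_j(2j-k_j)\le\mu(a)+2y\le\mathrm{in}(v_r),
$$
and Lemma 1(a) gives (b). ∎

## Appendix F: Proof of Theorem 3

Comparing sums of distances shows that every distance center lies in $T_u$ if $|V_t\cap T_u|>|V_t|/2$, and that none does if $|V_t\cap T_u|<|V_t|/2$. Let $r\ge2$, fix a path $s=v_0,\dots,v_r=u$, and define $N_i$ and $\xi_i$ as in Appendix D.

For the upper bound, condition on the infection times along the path, with $\tau_u\le t$. A distance center in $T_u$ requires $N_i\le N_r$, and hence $\xi_i\le\xi_r-(r-i)$, for all $i<r$. By Lemma D.1, this has probability at most
$$
C^r\rho^{r(r+1)/2}\,\mathbb E\rho^{-r\xi_r}\le\rho^{r^2/2}e^{O(r\log r)}.
$$
A union bound over $u$ costs only a further factor $C^r$.

For the lower bound, let $k=\lceil C_1\log r\rceil$, where $C_1$ is a large constant. Require zero lags on the path, and lag at least $r+k-i$ for all side children of $v_i$, for each $i<r$. This has probability
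$$
p^r(1-p)^{r+k}\rho^{r(r+1)/2+rk}=\rho^{r^2/2}e^{-O(r\log r)}.
$$
Given this event, for large $t$, the bushes $B_0,\dots,B_{r-1}$ have the laws of bushes of age $t-r-k$. Their expected total number of infected nodes is thus at most $rb\lambda^{t-r-k}$. By Lemma D.1(a), $N_r\ge c\lambda^{t-r}$ with probability at least $3/4$.

If $C_1$ is large enough, Markov's inequality shows that $N_r>\sum_{i<r}N_i$ with probability at least $1/2$. Every distance center then lies in $T_u$. ∎
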